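\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\uP}{\overline{P}}
\newcommand{\lP}{\underline{P}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\uE}{\overline{E}}
\newcommand{\lE}{\underline{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\core}{\operatorname{core}}

\title{The Iterated Bayes' Theorem for Upper Probabilities\\ Converges to Total Ignorance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1990, Wasserman and Kadane gave a formula that turns a concave prior upper probability into the exact posterior upper probability. Caprio, Sale, H\"ullermeier and Lee extended the formula to sets of likelihoods and proposed applying it repeatedly as data arrive. We determine what this recursion does in the long run. In a regular, correctly specified parametric model, an arbitrarily small amount of prior ambiguity makes it converge almost surely, and exponentially fast, to total ignorance: the upper probability of every set of positive volume tends to one. This happens even when each step is exact and every prior in the initial set has a consistent posterior. For a concave prior, the same holds for every recursive rule that bounds the Bayes updates of its current core. We also find how many updates can be afforded. If $n$ observations are processed in $k$ batches of polynomially growing size, the upper posterior of an $\varepsilon$-contaminated prior is consistent if and only if $k=o(\sqrt n)$, and it then contracts at exactly the rate $k/\sqrt n$.
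\end{abstract}

\section{Introduction}\label{intro}

Two properties make Bayes' rule a method of learning. It is recursive: today's posterior is tomorrow's prior, so past data can be discarded. It is also consistent: in regular models, the posterior concentrates at the true parameter.

Can an agent who faces ambiguity keep both properties? Such an agent holds a set of priors, often described by its upper probability \citep{walley}. \citet{wk} showed that if this upper probability is concave, the posterior upper probability is a ratio of Choquet integrals. \citet{cshl} extended the formula to ambiguous likelihoods. After their Lemma 2, on the preservation of concavity, they propose using the upper posterior of one period as the upper prior of the next, and they name model predictive control as an application. The proposal is attractive because a single set function is carried along, and each step computes that set function exactly.

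It is known that something is lost on the way. The set of posteriors can be smaller than the core of its upper probability, so two successive updates can give wider bounds than one joint update. For conditioning on events, see \citet{fh}, \citet{jaffray} and \citet{chrisman}, and in decision theory \citet{horie} and \citet{cheng}. These results do not say whether the loss or the information in a growing sample prevails. Large-sample results concern other procedures. \citet{mm} show that ambiguity fades when each prior is updated on the whole sample. \citet{zimper} shows that it can grow when a neo-additive capacity is conditioned on the whole sample, but in that model the ambiguity also covers the law of the data. \citet{fixed} study fixed points of general maps on sets of probabilities. Dilation \citep{sw,gm} is a widening of the exact posterior bounds. To our knowledge, the behavior of the recursion on a growing sample has not been determined.

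We show that the loss prevails, and completely. Theorem \ref{main1} says that the recursion converges to the vacuous upper probability, in which every nontrivial event has probability interval $[0,1]$. The likelihood can be precise and correct, and the prior ambiguity arbitrarily small. Theorem \ref{main2} treats batches of growing size. It locates the boundary between learning and not learning at $\sqrt n$ updates, and gives matching upper and lower bounds on the rate of contraction. Corollary \ref{nogo} shows that a different updating formula cannot remove the problem.

Section \ref{prelim} fixes the notation and recalls the one-step theory. Section \ref{results} states and discusses the results, and Section \ref{concl} concludes. All proofs are in Section \ref{proofs}.

\section{Iterating Bayes' Theorem for Upper Probabilities}

\subsection{Preliminaries}\label{prelim}

The parameter space $\Theta\subset\mathbb R^d$ is compact and convex, with nonempty interior. All subsets of $\Theta$ below are Borel, and $|A|$ is the Lebesgue measure of $A$. For a measure $P$ we write $P(g)=\int g\,dP$.

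A \emph{capacity} is a monotone set function $\uP$ with $\uP(\emptyset)=0$ and $\uP(\Theta)=1$. Its conjugate is $\lP(A)=1-\uP(A^c)$. Its \emph{core} is the set of countably additive probabilities $P$ with $P\le\uP$ on all sets. It is an \emph{upper probability} if it is the setwise supremum of its core. We call $\uP$ \emph{concave} if
\[
\uP(A\cup B)+\uP(A\cap B)\le\uP(A)+\uP(B)\qquad\text{for all }A,B,
\]
and \emph{continuous} if $\uP(A_j)\to0$ whenever $A_j\downarrow\emptyset$. The Choquet integrals of a bounded $g\ge0$ are
\[
\uE(g)=\int_0^\infty\uP(g>t)\,dt,\qquad \lE(g)=\int_0^\infty\lP(g>t)\,dt .
\]

For a continuous likelihood $L>0$, the Wasserman--Kadane update is the capacity
\begin{equation}\label{T}
T_L\uP(A)=\frac{\uE(L\one_A)}{\uE(L\one_A)+\lE(L\one_{A^c})}.
\end{equation}
The denominator lies between $\min L$ and $\max L$. On probability measures, $T_L$ is the usual Bayes' rule. It is also monotone: $\uP\le\uQ$ implies $T_L\uP\le T_L\uQ$. In particular, $T_L\uP$ dominates the posterior of every element of $\core(\uP)$. The Choquet formula of \citet[Theorem 1]{cshl} is \eqref{T} with an upper likelihood $\overline L$ in the two upper integrals and a lower likelihood $\underline L$ in the lower one.

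The next lemma collects the facts that make iteration look harmless. They go back to \citet{walley81} and \citet{wk}; see also \citet{sundberg}. We include a short proof in our setting.

\begin{lemma}[One step is exact]\label{onestep}
If $\uP$ is concave and continuous, then so is $T_L\uP$, and
\[
T_L\uP(A)=\max_{P\in\core(\uP)}T_LP(A)\qquad\text{for every }A .
\]
\end{lemma}

\begin{example}[Two neighborhoods]\label{ex}
Let $P$ have a continuous, strictly positive density. For $\varepsilon\in(0,1)$, the \emph{$\varepsilon$-contaminated class} has upper probability $(1-\varepsilon)P(A)+\varepsilon$ for $A\neq\emptyset$. For $\kappa>1$, the \emph{constant odds-ratio model} \citep{walley} has upper probability $g_\kappa\circ P$, where
\[
g_\kappa(t)=\frac{\kappa t}{\kappa t+1-t}.
\]
Both are concave. The second is continuous, and its conjugate is $g_{1/\kappa}\circ P$.
\end{example}

\subsection{Convergence to ignorance and the square-root threshold}\label{results}

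Let $\{f_\theta\}$ be strictly positive densities with respect to a common measure. The observations $Y_1,Y_2,\dots$ are i.i.d.\ from $f_{\theta_0}$, where $\theta_0$ is an interior point of $\Theta$. The symbols $\Prob$ and $\E$, and the words ``almost surely'', refer to their law.

\medskip\noindent\textbf{Assumption 1} (regular model). For $\theta\ne\theta_0$, the densities $f_\theta$ and $f_{\theta_0}$ define different laws. The function $\ell_\theta(y)=\log f_\theta(y)$ is twice continuously differentiable in $\theta$ on a neighborhood of $\Theta$, and
\[
M(y)=1+\max_{\theta\in\Theta}\big(\|\nabla\ell_\theta(y)\|+\|\nabla^2\ell_\theta(y)\|\big)
\]
satisfies $\E e^{tM(Y_1)}<\infty$ for some $t>0$. The information matrices $\E[\nabla\ell_{\theta_0}\nabla\ell_{\theta_0}^\top]$ and $-\E[\nabla^2\ell_{\theta_0}]$ are positive definite.

\medskip\noindent\textbf{Assumption 2} (some ambiguity). The core of the prior upper probability $\uP_0$ contains two measures $P,P'$ with continuous, strictly positive densities $p,p'$ such that $p(\theta_0)\ne p'(\theta_0)$.

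\medskip
Assumption 1 holds for every minimal exponential family when $\Theta$ lies in the interior of the natural parameter space. This includes the Bernoulli, Poisson, Normal and truncated Normal models. Assumption 2 holds at every $\theta_0$ for both models of Example \ref{ex}, however small $\varepsilon$ or $\kappa-1$ may be.

The data arrive in batches of deterministic sizes $m_1,m_2,\dots\ge1$. Put $n_0=0$ and $n_k=m_1+\dots+m_k$. The recursion is
\begin{equation}\label{rec}
\uP_k=T_{L_k}\uP_{k-1},\qquad L_k(\theta)=\prod_{n_{k-1}<i\le n_k}f_\theta(Y_i).
\end{equation}

\begin{theorem}[Convergence to ignorance]\label{main1}
Let Assumptions 1 and 2 hold, and let the batch size be constant, for instance $m_k=1$. There is a constant $\gamma>0$ such that, almost surely, for all large $k$,
\[
\uP_k(A)\ge1-\frac{e^{-\gamma k}}{|A|}\qquad\text{for all $A\subset\Theta$ with }|A|>0 .
\]
In particular, $\lP_k(A)\to0$ and $\uP_k(A)\to1$ whenever $A$ and $A^c$ both have positive volume.
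\end{theorem}

Thus a tiny ball far from $\theta_0$ eventually has upper probability close to one. Sets of volume zero must be excluded, because \eqref{T} preserves null sets.

The failure is caused entirely by the iteration. Suppose that, as in both models of Example \ref{ex},
\begin{equation}\label{floor}
\lP_0(A)\ge\varepsilon_0|A|\qquad\text{for some $\varepsilon_0>0$ and all }A .
\end{equation}
Apply \eqref{T} once, with the joint likelihood $\Lambda$ of $n$ observations. The resulting upper probability of $\{\|\theta-\theta_0\|>r\}$ is at most $\sup_{\|\theta-\theta_0\|>r}\Lambda(\theta)/(\varepsilon_0\int\Lambda\,d\theta)$, which tends to zero exponentially fast by Lemma \ref{data} below. So the same formula, on the same data, learns $\theta_0$ if it is applied once and becomes vacuous if it is applied $n$ times. Our second result describes what happens between these extremes.

We call the recursion \emph{consistent} if, almost surely, $\uP_k(\|\theta-\theta_0\|>r)\to0$ for every $r>0$. We write $a_k\asymp b_k$ if $a_k/b_k$ is bounded away from zero and infinity.

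\begin{theorem}[Square-root threshold]\label{main2}
Let Assumptions 1 and 2 hold. There are constants $c,C,\gamma>0$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose that \eqref{floor} holds. For arbitrary batch sizes, almost surely, for all large $k$ and all $r>0$,
\[
\uP_k(\|\theta-\theta_0\|>r)\le\exp\{-cn_kr^2+Ck(k+\log n_k)\}.
\]
\item[(b)] Suppose that $m_k\asymp k^\beta$ for some $\beta\ge0$. Almost surely there is $r_*>0$ such that, for all large $k$, we have $\uP_k(A)\ge1-e^{-\gamma k}/|A|$ for every set $A$ of positive volume contained in the ball
\[
\big\{\|\theta-\theta_0\|\le\min(r_*,\,ck/\sqrt{n_k})\big\}.
\]
\end{enumerate}
Hence, if \eqref{floor} holds and $m_k\asymp k^\beta$, the recursion is consistent if and only if $k=o(\sqrt{n_k})$, that is, if and only if $\beta>1$.
\end{theorem}

When $\beta>1$, the two parts match. The upper posterior is asymptotically vacuous inside the ball of radius $ck/\sqrt{n_k}$, and it vanishes outside a constant multiple of that ball. The usual rate $1/\sqrt n$ is therefore multiplied by the number of updates. Batches of sizes $1,2,3,\dots$ still grow too slowly for the agent to learn $\theta_0$.

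One may hope that a better formula avoids all this. Call a sequence of capacities $\uQ_0,\uQ_1,\dots$ a \emph{sound recursion} if
\[
T_{L_k}R\le\uQ_k\qquad\text{for all $k\ge1$ and all }R\in\core(\uQ_{k-1}).
\]
It may depend on the data in any way. Soundness is the minimal requirement for an agent whose beliefs are the core of the stored upper probability: the next bounds must be valid for every measure currently held possible.

\begin{corollary}[No sound recursion learns from batches of fixed size]\label{nogo}
Let Assumptions 1 and 2 hold, and let $\uQ_0=\uP_0$. Theorem \ref{main1} and Theorem \ref{main2}(b) remain true with $\uQ_k$ in place of $\uP_k$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\uP_0$ is concave and $(\uQ_k)$ is any sound recursion.
\item[(ii)] $(\uQ_k)$ is obtained by iterating the Choquet formula of \citet{cshl}, assumed well defined, with any likelihood bounds $\underline L_k\le L_k\le\overline L_k$.
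\end{enumerate}
\end{corollary}

Case (i) covers every scheme that takes an outer approximation after each update, for instance by probability intervals or belief functions. Case (ii) covers contaminated truncated Normal priors and likelihoods, the example suggested by \citet{cshl} for control.

\begin{remark}[The mechanism]
Formula \eqref{T} lets the least favorable measure be chosen anew after each observation. If two small sets at distance $h$ from $\theta_0$ both have upper probability near one, this measure can move its mass to whichever set the last observation favors, or disfavors. The choice changes the log-likelihood by order $h$ per observation. The evidence against these sets is only of order $h^2$ per observation. At small scales the first effect is larger, and the proof shows how ignorance arises there and spreads outward. The phenomenon resembles the wrapping effect of interval analysis \citep{moore}.
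\end{remark}

\begin{remark}[Ways to escape]
Concavity cannot be dropped in Corollary \ref{nogo}(i). For nonatomic $P,P'$, Lyapunov's convexity theorem and a separation argument show that the core of $\max(P,P')$ is the segment joining them (compare \citealp{am}). Updating the two endpoints is then a sound recursion, and it is consistent. Theorem \ref{main1} still applies if \eqref{T} is used on this prior. Another escape is to store more than the core. The density ratio class $\{wP/P(w):1\le w\le\kappa\}$ of \citet{dh} is mapped by Bayes' rule onto the same class around $T_LP$. Its upper posterior is therefore consistent, although \eqref{rec} started from its upper probability $g_\kappa\circ P$ becomes vacuous.
\end{remark}

\section{Conclusion}\label{concl}

A concave upper probability suffices for one exact Bayesian update, but it cannot serve as the memory of an agent who updates after every observation. In regular models such an agent ends in total ignorance. To learn, the agent must either keep a richer description of the set of posteriors or reduce it to an upper probability rarely. For polynomial schedules, rarely means $o(\sqrt n)$ times.

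Our results concern a fixed parameter in a continuum. Finite parameter spaces, and states that move over time as in filtering and control, need a separate analysis. It would also be useful to know how the time at which ignorance sets in depends on the initial ambiguity.

\section{Proofs}\label{proofs}

We translate $\Theta$ so that $\theta_0=0$, and write $B(r)=\{\theta\in\Theta:\|\theta\|\le r\}$. Since \eqref{T} is unchanged by rescaling $L$, we normalize $L_k(0)=1$. Put $\Lambda_{j,k}=\prod_{j<i\le k}L_i$. For a capacity $\uP$, let
\[
q(A)=1-\uP(A)=\lP(A^c),\qquad z(A)=q(A)/\uP(A)\in[0,\infty].
\]
Both decrease as $A$ grows, and $q\le z$. We write $q_k,z_k,\uE_k,\lE_k$ for the quantities attached to $\uP_k$. In terms of the odds $z$, the recursion is
\begin{equation}\label{odds}
z_k(A)=\frac{\lE_{k-1}(L_k\one_{A^c})}{\uE_{k-1}(L_k\one_A)}.
\end{equation}
The letters $c,C$ denote positive deterministic constants that may change from line to line. The threshold in ``for large $k$'' may depend on the sample path, but never on the set $A$. Bounds containing $1/|A|$ are asserted for $|A|>0$.

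Sections \ref{s:det} and \ref{s:data} collect the tools. Sections \ref{s:seed} and \ref{s:local} prove that the recursion becomes vacuous near $\theta_0$. The last three subsections deduce the main results.

\subsection{Deterministic inequalities}\label{s:det}

\begin{proof}[Proof of Lemma \ref{onestep}]
By \citet{schmeidler}, the Choquet integral of a bounded measurable function with respect to a concave capacity is the maximum of its integrals over the dominated finitely additive probabilities. By continuity of $\uP$, these are countably additive. Let $\lambda=T_L\uP(A)$. The Choquet integral of $L(\one_A-\lambda)$ is $(1-\lambda)\uE(L\one_A)-\lambda\lE(L\one_{A^c})=0$. So $T_LP(A)\le\lambda$ on the core, with equality for some $P$. Continuity is preserved because $T_L\uP\le(\max L/\min L)\uP$.

For concavity, write $F=T_L\uP$ and $S_t=\{L>t\}$. The denominator of \eqref{T} is
\[
s(A)=\int_0^{\max L}\big[\uP(A\cap S_t)+1-\uP(A\cup S_t^c)\big]\,dt .
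\]
If $A\subset B$, concavity applied to $B\cap S_t$ and $A\cup S_t^c$ gives $s(A)\le s(B)$. For $\lambda\in[0,1]$, the set function
\[
s(A)(F(A)-\lambda)=\int_0^{\max L}\big[(1-\lambda)\uP(A\cap S_t)+\lambda\uP(A\cup S_t^c)-\lambda\big]\,dt
\]
satisfies the concavity inequality. Take any $A,B$ with $F(A)\le F(B)$, and put $\lambda=F(B)$. We obtain
\[
s(A\cup B)[F(A\cup B)-F(B)]+s(A)[F(B)-F(A)]\le s(A\cap B)[F(B)-F(A\cap B)].
\]
The brackets are nonnegative, and $s(A\cup B)\ge s(A)\ge s(A\cap B)>0$. Hence $F(A\cup B)-F(A)\le F(B)-F(A\cap B)$.
\end{proof}

The next lemma expresses the two ways in which the least favorable measure can exploit an observation. In (a) it moves to a place where the likelihood is high, and in (b) to a place where it is low.

\begin{lemma}\label{two}
\begin{enumerate}
\item[(a)] If $\core(\uP_j)$ is nonempty, then for $k>j$ and every set $G$ with $\uP_j(G)>0$,
\[
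q_k(G)\le\frac{\max\Lambda_{j,k}}{\prod_{j<i\le k}\uE_{i-1}(L_i\one_G)}.
\]
\item[(b)] Let $t_0\ge\max L_k$ and $t_1,\dots,t_J>0$, and put $S=\sum_{l=1}^Jt_{l-1}\,q_{k-1}(\{L_k\le t_l\})$. If $\uP_{k-1}(A)>0$, then
\[
z_k(A)\le\frac{(t_J+S)\,z_{k-1}(A)+S}{\inf_AL_k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu\in\core(\uP_j)$, so that $\lP_j\le\mu$. For $F\subset G^c$,
\[
\lP_i(F)=\frac{\lE_{i-1}(L_i\one_F)}{\lE_{i-1}(L_i\one_F)+\uE_{i-1}(L_i\one_{F^c})}\le\frac{\lE_{i-1}(L_i\one_F)}{\uE_{i-1}(L_i\one_G)}.
\]
The numerator involves only subsets of $G^c$. By induction, $\lP_k(F)\le\mu(\Lambda_{j,k}\one_F)/\prod_{j<i\le k}\uE_{i-1}(L_i\one_G)$ for all $F\subset G^c$. Take $F=G^c$.

(b) The numerator of \eqref{odds} equals $\int_0^{t_0}q_{k-1}(A\cup\{L_k\le t\})\,dt$. For $t<t_J$, bound the integrand by $q_{k-1}(A)$. Every $t\in[t_J,t_0)$ lies in some interval $[t_l,t_{l-1})$, and there the integrand is at most $q_{k-1}(\{L_k\le t_l\})$. So the numerator is at most $t_Jq_{k-1}(A)+S$. The denominator is at least $\uP_{k-1}(A)\inf_AL_k$, and $1/\uP_{k-1}(A)=1+z_{k-1}(A)$.
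\end{proof}

We also need to know that an update enlarges a constant odds-ratio model.

\begin{lemma}\label{gain}
Let $\mu$ be a probability and let $\kappa\ge\kappa_*>1$. Then $T_L(g_\kappa\circ\mu)\ge g_\kappa\circ T_L\mu$. Suppose in addition that, for some $\delta\in(0,1]$,
\begin{equation}\label{spread}
\mu\big(L<\mu(L)/2\big)\le\tfrac18,\qquad\sup_{t>0}\mu\big(t\le L\le(1+\delta)t\big)\le\tfrac18 .
\end{equation}
Then $T_L(g_\kappa\circ\mu)\ge g_{\kappa(1+b\delta)}\circ T_L\mu$, where $b>0$ depends only on $\kappa_*$.
\end{lemma}

\begin{proof}
Let $a=\mu(A)$. The cases $a=0$ and $a=1$ are trivial. Otherwise put $\alpha=1+(\kappa-1)a$ and $\alpha'=\kappa/\alpha$, both at least one. Direct computation gives, for $s\in[0,1]$,
\[
g_\kappa(as)=g_\kappa(a)g_\alpha(s),\qquad g_{1/\kappa}((1-a)s)=g_{1/\kappa}(1-a)g_{1/\alpha'}(s).
\]
Write $s_F(t)=\mu(L>t\mid F)$. The odds in favor of $A$ under $T_L(g_\kappa\circ\mu)$ are therefore
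\begin{equation}\label{corodds}
\frac{\kappa a}{1-a}\cdot\frac{\int_0^\infty g_\alpha(s_A(t))\,dt}{\int_0^\infty g_{1/\alpha'}(s_{A^c}(t))\,dt}.
\end{equation}
If $g_\alpha$ and $g_{1/\alpha'}$ are replaced by the identity, this becomes $\kappa$ times the odds under $T_L\mu$. Since $g_{1/\alpha'}(s)\le s\le g_\alpha(s)$, the first claim follows.

Put $\alpha_*=2\kappa_*/(\kappa_*+1)>1$. Choose $b>0$ such that $g_{\alpha_*}(s)-s$ and $s-g_{1/\alpha_*}(s)$ are at least $4b$ on $[\frac14,\frac12]$. If $a\ge\frac12$, then $\alpha\ge\alpha_*$ and we set $F=A$. If $a<\frac12$, then $\alpha'\ge\alpha_*$ and we set $F=A^c$. In both cases $\mu(F)\ge\frac12$.

Let $t_*$ be a median of $L$ under $\mu(\cdot\mid F)$. By \eqref{spread}, $t_*\ge\mu(L)/2$, and $s_F(t)\in[\frac14,\frac12]$ for $t_*\le t\le(1+\delta)t_*$. So the integral in \eqref{corodds} that involves $s_F$ differs from $\int s_F\,dt=\mu(L\mid F)$ by at least
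\[
4b\delta t_*\ge2b\delta\mu(L)\ge b\delta\,\mu(L\mid F).
\]
This raises \eqref{corodds} by a factor of at least $1+b\delta$.
\end{proof}

\subsection{Likelihood estimates}\label{s:data}

Let $K(\theta)=\E[\ell_0(Y_1)-\ell_\theta(Y_1)]$ be the Kullback--Leibler divergence. By Assumption 1, it is continuous on $\Theta$, twice continuously differentiable in the interior, and positive away from $0$. Also $\nabla K(0)=0$ and $\nabla^2K(0)$ is positive definite. Hence $c\|\theta\|^2\le K(\theta)\le C\|\theta\|^2$. Fix $\tau=1/(100d)$, and for $j<k$ define
\[
\xi_{j,k}=\sup_{\theta\in\operatorname{int}\Theta}\frac{\|\nabla\log\Lambda_{j,k}(\theta)+(n_k-n_j)\nabla K(\theta)\|}{\sqrt{n_k-n_j}},\qquad W_k=\sum_{n_{k-1}<i\le n_k}M(Y_i).
\]
The variable $W_k$ bounds the gradient and the Hessian of $\log L_k$. Let $Z_k$ be the first coordinate of $\nabla\log L_k(0)$.

\begin{lemma}\label{data}
For all $j<k$ and $\theta\in\Theta$,
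\begin{equation}\label{quad}
-C(n_k-n_j)\|\theta\|^2-C\xi_{j,k}^2\le\log\Lambda_{j,k}(\theta)\le-c(n_k-n_j)\|\theta\|^2+C\xi_{j,k}^2 ,
\end{equation}
and
\begin{equation}\label{marg}
\int_\Theta\Lambda_{0,k}\,d\theta\ge cn_k^{-d/2}\exp(-C\xi_{0,k}^2).
\end{equation}
Almost surely, for all large $k$,
\begin{equation}\label{good}
\max_{j<k}\xi_{j,k}\le k^\tau,\qquad W_k\le m_kk^\tau,\qquad\sum_{j\le k}W_j\le Cn_k,\qquad\sum_{j\le k}\xi_{j-1,j}^2\le Ck .
\end{equation}
Finally, there is $c_0>0$ with the following property. Call step $k$ \emph{informative} if $|Z_k|\ge c_0\sqrt{m_k}$. Almost surely, for all large $N$, each of $(N,2N]$ and $(2N,3N]$ contains at least $c_0N$ informative steps.
\end{lemma}

\begin{proof}
Put $n=n_k-n_j$ and $G=\log\Lambda_{j,k}+nK$. Since $G(0)=0$, we have $|G(\theta)|\le\xi_{j,k}\sqrt n\|\theta\|$. This gives \eqref{quad}, and integrating over $B(n_k^{-1/2})$ gives \eqref{marg}.

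For $p>\max(d,2)$, Morrey's inequality gives $\sup\|\nabla G\|^p\le C_p\int_\Theta(\|\nabla G\|^p+\|\nabla^2G\|^p)\,d\theta$. At each $\theta$, both derivatives are sums of $n$ centered i.i.d.\ terms bounded by $M(Y_i)+\E M(Y_1)$. By the Marcinkiewicz--Zygmund inequality, their $p$th moments are $O(n^{p/2})$, uniformly in $\theta$. So every moment of $\xi_{j,k}$ is bounded uniformly in $j,k$. The same holds for $W_k/m_k$ by Jensen's inequality. The first two bounds in \eqref{good} now follow from Markov's inequality and the Borel--Cantelli lemma. The last two follow from the strong law for independent variables with bounded variances.

The variable $Z_k$ is a sum of $m_k$ centered i.i.d.\ terms with positive variance and finite fourth moment. The Paley--Zygmund inequality gives $\Prob(|Z_k|\ge c\sqrt{m_k})\ge c$. These events are independent, so the strong law gives the last claim.
\end{proof}

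From here until Section \ref{s:upper}, we assume $m_k\asymp k^\beta$ with $\beta\ge0$, so that $n_k\asymp k^{1+\beta}$. We work on the event of probability one in Lemma \ref{data}.

Let $\pi$ be any mixture of the measures $P,P'$ of Assumption 2, and put $\pi_k=T_{\Lambda_{0,k}}\pi$. The density of $\pi$ lies between two positive constants that do not depend on the mixture. Hence \eqref{quad}--\eqref{good} give, for large $k$ and all $r$,
\begin{equation}\label{postlow}
\pi_k(A)\ge|A|\exp(-Cn_kr^2-Ck^{2\tau})\qquad\text{for }A\subset B(r).
\end{equation}
With $R_k=k^{2\tau}n_k^{-1/2}$, they also give
\begin{equation}\label{postconc}
\pi_{k-1}(B(R_k))\to1,\qquad\pi_k(B(R_k))\to1 .
\end{equation}

\subsection{Ambiguity grows}\label{s:seed}

\begin{proposition}\label{seed}
Almost surely there are $k_0$, a number $\kappa_*>1$ and a mixture $\pi$ of $P,P'$ such that $\uP_{k_0}\ge g_{\kappa_*}\circ\pi_{k_0}$. Moreover, the recursion restarted at time $k_0$ from $g_{\kappa_*}\circ\pi_{k_0}$ dominates $g_{\kappa_k}\circ\pi_k$, where $\log\kappa_k\ge k^{0.3}$ for large $k$.
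\end{proposition}

\begin{proof}
Let $P_k,P'_k\le\uP_k$ be the posteriors of $P,P'$. By \eqref{postconc},
\[
\prod_{j\le k}\frac{P'_{j-1}(L_j)}{P_{j-1}(L_j)}=\frac{P'(\Lambda_{0,k})}{P(\Lambda_{0,k})}=P_k(p'/p)\longrightarrow\frac{p'(0)}{p(0)}\ne1 .
\]
So there is $k_0$ such that $L=L_{k_0}$ and $\nu=P_{k_0-1}-P'_{k_0-1}$ satisfy $\nu(L)\ne0$. The midpoint $\mu$ of $P_{k_0-1}$ and $P'_{k_0-1}$ equals $\pi_{k_0-1}$ for some mixture $\pi$. For every $A$,
\[
\uE_{k_0-1}(L\one_A)\ge\mu(L\one_A)+\tfrac12|\nu(L\one_A)|,\qquad\lE_{k_0-1}(L\one_{A^c})\le\mu(L\one_{A^c})-\tfrac12|\nu(L\one_{A^c})| .
\]
One of the two correction terms is at least $|\nu(L)|/4$. By \eqref{odds}, the first claim holds with $\kappa_*=1+|\nu(L)|/(4\mu(L))$.

We now verify \eqref{spread} for $\mu=\pi_{k-1}$, $L=L_k$ and $\delta=k^{-2/3}$ at every large informative step $k$. Put $v=\nabla\log L_k(0)$, so that $c_0\sqrt{m_k}\le\|v\|\le k^\tau\sqrt{m_k}$. On $B(R_k)$,
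\[
|v\cdot\theta|\le Ck^{3\tau-1/2},\qquad|\log L_k(\theta)-v\cdot\theta|\le W_kR_k^2\le Ck^{5\tau-1}\le\delta/2 .
\]
Thus $L_k\to1$ uniformly on $B(R_k)$. By \eqref{postconc},
\[
\pi_{k-1}(L_k)=\pi_{k-1}(L_k\one_{B(R_k)})/\pi_k(B(R_k))\to1,
\]
and the first condition in \eqref{spread} follows.

For the second, the set $B(R_k)\cap\{t\le L_k\le(1+\delta)t\}$ lies in a slab of width $2\delta/\|v\|$. Its volume is therefore at most
\[
CR_k^{d-1}\delta/\sqrt{m_k}\le Cn_k^{-d/2}k^{2\tau(d-1)-1/6}=o(n_k^{-d/2}).
\]
By \eqref{quad}, a maximizer of $\Lambda_{0,k-1}$ lies in $B(R_k)$, so it is a critical point. The Hessian of $\log\Lambda_{0,k-1}$ is bounded by $Cn_k$. Hence $\int\Lambda_{0,k-1}\,d\theta\ge cn_k^{-d/2}\max\Lambda_{0,k-1}$, and $\pi_{k-1}$ has density at most $Cn_k^{d/2}$. Together with \eqref{postconc}, this proves the second condition.

By Lemma \ref{gain}, we can take $\kappa_k$ nondecreasing, with $\kappa_k=(1+bk^{-2/3})\kappa_{k-1}$ at every large informative step. There are at least $ck$ such steps up to time $k$. So $\liminf k^{-1/3}\log\kappa_k>0$.
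\end{proof}

By monotonicity, it suffices to prove Theorem \ref{main1} and Theorem \ref{main2}(b) for the restarted sequence. \emph{Until Section \ref{s:upper}, $\uP_k$ denotes this sequence.} It dominates $\pi_k$, and it is concave and continuous by Lemma \ref{onestep}. For $k_0\le j\le k$ we thus have
\begin{equation}\label{prop}
z_k(A)\le\frac1{\pi_k(A)},\qquad z_k(A)\le z_j(A)\,\frac{\max\Lambda_{j,k}}{\inf_A\Lambda_{j,k}} .
\end{equation}
For the second bound, choose an element of $\core(\uP_j)$ that attains $\uP_j(A)$, and use that $\uP_k$ dominates its posterior.

\subsection{Ignorance near the true parameter}\label{s:local}

Given a large integer $N$, call a set \emph{tiny} if its diameter is at most $\eta_N=N^{-\beta-3}$. By \eqref{good}, $\log L_k$ varies by at most $1/N$ on a tiny set, for all $k\le3N$. The space $\Theta$ can be partitioned into at most $N^C$ tiny sets. So every $A$ has a tiny subset of volume at least $N^{-C}|A|$.

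\begin{proposition}\label{local}
There are constants $a_0,\gamma_0>0$ such that, almost surely, for all large $k$,
\[
z_k(A)\le e^{-\gamma_0k}/|A|\qquad\text{for all }A\subset B(a_0k^{-\beta/2}).
\]
\end{proposition}

\begin{proof}
Let $\mathcal H(N,h)$ be the statement
\[
z_k(A)\le\exp(-N^{1/4})/|A|\qquad\text{for all $k\in[N,3N]$ and }A\subset B(3hN^{-\beta/2}).
\]
Since $z_k(A)\le1/(\kappa_k\pi_k(A))$, Proposition \ref{seed} and \eqref{postlow} give $\mathcal H(N,N^{-1/2})$ for all large $N$.

We claim that there are constants $h_0,c_1,C_1>0$ such that, for all large $N$ and all $h\in[N^{-1/2},h_0]$, the statement $\mathcal H(N,h)$ implies
\begin{equation}\label{boot}
z_k(A)\le\frac{\exp(-c_1Nh+C_1N^{1+\beta}r^2)}{|A|}\qquad\text{for all $k\in[3N,9N]$, $r>0$ and }A\subset B(r).
\end{equation}
In proving it, note that $Nh\ge N^{1/2}$. Factors $N^C$ and $\exp(CN^{2\tau})$ can therefore be absorbed into $e^{-cNh}$ by decreasing $c$.

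\emph{Step 1: four test sets.} Let $u=(hN^{-\beta/2},0,\dots,0)$. For $a\in\{\pm1,\pm2\}$, let $U_a$ be the ball of diameter $\eta_N$ centered at $au$. If $h_0$ is small, these balls lie in $B(3\|u\|)$. By $\mathcal H(N,h)$, we have $\uP_k(U_a)\ge1-1/N$ for $k\in[N,3N]$. Put
\[
x_k=\|u\|Z_k,\qquad\epsilon_k=2\|u\|^2W_k+1/N .
\]
By Taylor's theorem, $|\log L_k-ax_k|\le\epsilon_k$ on $U_a$. For $N\le j<k\le3N$, Lemma \ref{data} and $Nh^2\ge1$ give
\begin{equation}\label{sums}
\Big|\sum_{j<i\le k}x_i\Big|\le ChN^{1/2+\tau},\qquad\sum_{j<i\le k}\epsilon_i\le CNh^2,\qquad|x_k|\le CN^\tau .
\end{equation}
Because of the informative steps, the sum of $|x_i|$ over each of $(N,2N]$ and $(2N,3N]$ is at least $cNh$.

\emph{Step 2: pairs of test sets.} Let $G^+=U_1\cup U_2$ and $G^-=U_{-1}\cup U_{-2}$. Since $\max(x,2x)=\frac32x+\frac12|x|$, we have for $i\in(N,3N]$
\[
\uE_{i-1}(L_i\one_{G^\pm})\ge(1-1/N)\exp\big(\pm\tfrac32x_i+\tfrac12|x_i|-\epsilon_i\big).
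\]
Apply Lemma \ref{two}(a) with $j=N$, and use $\max\Lambda_{N,k}\le\exp(CN^{2\tau})$ and Step 1. There is $c_2>0$ such that, for every sufficiently small $h_0$,
\[
q_k(G^\pm)\le e^{-c_2Nh}\qquad\text{for }k\in[2N,3N].
\]

\emph{Step 3: arbitrary sets.} For $k\in(2N,3N]$, put $\rho_k=\exp(-|x_k|+\epsilon_k)$. The set $\{L_k\le\rho_k\}$ contains $G^-$ if $x_k\ge0$, and $G^+$ otherwise. Apply Lemma \ref{two}(b) with $J=1$, $t_0=\max L_k$ and $t_1=\rho_k$. By Step 2 and \eqref{sums}, $S\le\sigma\rho_k$, where $\sigma=e^{-c_2Nh/2}\le1/N$. For a tiny set $A\subset B(r)$ and a point $\theta\in A$, we get
\[
z_k(A)\le e^{2/N}\frac{\rho_k}{L_k(\theta)}\big(z_{k-1}(A)+\sigma\big).
\]
Iteration gives
\[
z_{3N}(A)\le e^2z_{2N}(A)\frac{\prod_{2N<i\le3N}\rho_i}{\Lambda_{2N,3N}(\theta)}+e^2\sigma\sum_{j=2N}^{3N-1}\frac{\prod_{j<i\le3N}\rho_i}{\Lambda_{j,3N}(\theta)} .
\]
The first product is at most $\exp(-cNh+CNh^2)$, and each product in the sum is at most $\exp(CNh^2)$. By \eqref{quad}, \eqref{postlow} and \eqref{prop}, both $1/\Lambda_{j,3N}(\theta)$ and $|A|z_{2N}(A)$ are at most $\exp(CN^{1+\beta}r^2+CN^{2\tau})$. For small $h_0$, this proves \eqref{boot} for $k=3N$ and tiny $A$. Passing to a tiny subset extends it to every $A$. The second bound in \eqref{prop}, with \eqref{quad}, extends it to $k\in[3N,9N]$. The claim is proved.

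\emph{Step 4: iteration.} Decrease $h_0$ so that $72C_1h_0\le c_1$, and put $h'=\min(2h,h_0)$. Then \eqref{boot} gives
\begin{equation}\label{boot2}
z_k(A)\le e^{-c_1Nh/2}/|A|\qquad\text{for $k\in[3N,9N]$ and }A\subset B\big(3h'(3N)^{-\beta/2}\big).
\end{equation}
For large $N$, this implies $\mathcal H(3N,h')$. Start from $\mathcal H(N,N^{-1/2})$ and iterate along $N,3N,9N,\dots$. After finitely many rounds, $h=h_0$. From then on, \eqref{boot2} is the proposition with $a_0=3h_0$ and $\gamma_0=c_1h_0/18$.
\end{proof}

\subsection{Ignorance spreads}

\begin{proof}[Proof of Theorem \ref{main1}]
Here $\beta=0$, and the pairs $(L_k,W_k)$ are i.i.d. Call a set $U$ \emph{lost} if there is a constant $\gamma>0$ such that, almost surely, for all large $k$, we have $z_k(A)\le e^{-\gamma k}/|A|$ for all $A\subset U$. Subsets and finite unions of lost sets are lost. Let $\mathcal S$ be the set of points that have a lost neighborhood in $\Theta$. It is relatively open, and it contains $0$ by Proposition \ref{local}. We show that it is closed. Then $\mathcal S=\Theta$ by connectedness, and $\Theta$ is lost by compactness. Since $q_k\le z_k$, this proves the theorem.

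Let $\theta_1\neq0$ be in the closure of $\mathcal S$, and put $X_k=\log L_k(\theta_1)$. We have $\E e^{X_1}=1$, and $X_1$ is not almost surely zero. So its positive part satisfies $\E X_1^+>0$. Choose $r>0$ such that $B(r)$ is lost and
\[
a:=\E X_1^+-2r\,\E W_1>0 .
\]
Let $U=\{\theta\in\Theta:\|\theta-\theta_1\|<r\}$. It meets $\mathcal S$, so it contains a lost set of positive volume. Hence there is $\gamma>0$ such that $q_{k-1}(U)$ and $q_{k-1}(B(r))$ are at most $e^{-2\gamma k}$ for large $k$.

Apply Lemma \ref{two}(b) with $J=1$, $t_0=\max L_k$ and $t_1=\min(1,L_k(\theta_1))e^{rW_k}$. The set $\{L_k\le t_1\}$ contains $U$ or $B(r)$, and $t_0/t_1\le e^{CW_k}=e^{o(k)}$. So $S\le e^{-\gamma k}t_1$ for large $k$. Also $\inf_UL_k\ge L_k(\theta_1)e^{-rW_k}$. Thus there is a random $k_1\ge k_0$ such that, for $k>k_1$ and all $A\subset U$ of positive volume,
\[
z_k(A)\le(1+e^{-\gamma k})\,\rho_k\,\big(z_{k-1}(A)+e^{-\gamma k}\big),\qquad\rho_k=\exp(-X_k^++2rW_k).
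\]
By the strong law, $\prod_{j<i\le k}\rho_i\le\exp(-a(k-j)+o(k))$, uniformly in $j\le k$. By \eqref{prop}, $|A|z_{k_1}(A)$ is bounded uniformly in $A$. Iterating the last display gives
\[
z_k(A)\le\exp\big(-\min(a,\gamma)k+o(k)\big)/|A|,
\]
uniformly in $A\subset U$. So $U$ is lost and $\theta_1\in\mathcal S$.
\end{proof}

\subsection{Growing batches}

When batches grow, Proposition \ref{local} covers only a ball of radius of order $m_k^{-1/2}$. To reach radius $k/\sqrt{n_k}$, we transmit its bound through a chain of up to order $\sqrt k$ level sets of $K$. We control the chain by moments of small order, a device familiar from random operators \citep{aizenman}.

\begin{proof}[Proof of Theorem \ref{main2}(b)]
\emph{Step 1: the chain.} Let $D(w)=\{K\le w^2\}$. Fix $w_0>0$ so small that, for $w\le w_0$, the set $D(w)$ is convex, lies in the interior of $\Theta$ and has diameter at most one. We may decrease $w_0$ in Step 2. We have $B(cw)\subset D(w)\subset B(Cw)$.

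We use a small constant $\delta\le\min(1,w_0/2)$ and a large constant $\Gamma$, chosen in this order. For large $N$, put
\[
m=\max_{N<k\le2N}m_k,\qquad\Delta=\frac\delta{\sqrt m},\qquad s=\frac\Gamma{\sqrt N}\le1,\qquad H=\Big\lfloor\min\Big(\frac\delta s,\frac{w_0}\Delta\Big)\Big\rfloor .
\]
We take $\delta$ small enough that $D(\Delta)\subset B(a_0k^{-\beta/2})$ for $k\in[N,2N]$.

For $1\le l\le H$, let $\theta_l^+$ and $\theta_l^-$ be the two boundary points of $D(l\Delta)$ on the first coordinate axis. Put
\[
U_l^\pm=(1-\eta_N)\theta_l^\pm+\eta_ND(l\Delta).
\]
This is a tiny subset of $D(l\Delta)$ that contains $\theta_l^\pm$ and has volume at least $v:=N^{-C}$. For $k\in(N,2N]$, define
\[
t_{k,0}=\exp(N^{1/4}),\qquad t_{k,l}=e^{1/N}\min\big(L_k(\theta_l^+),L_k(\theta_l^-)\big)\quad(1\le l\le H).
\]
For large $N$, we have $t_{k,0}\ge e^{1/N}\max L_k$, and for $l\ge1$ the set $\{L_k\le t_{k,l}\}$ contains $U_l^+$ or $U_l^-$.

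\emph{Step 2: two moment bounds.} We can fix $\delta$, and constants $c_3,C_3>0$ independent of $\Gamma$, such that the following hold for large $N$. If $k\in(N,2N]$, $1\le l<i\le H$ and $\theta\in D(i\Delta)$, then
\begin{align}
\E\big[(e^{2/N}t_{k,i-1}/L_k(\theta))^s\big]&\le1-c_3si,\label{M1}\\
\E\big[(e^{2/N}t_{k,l-1}/L_k(\theta))^s\big]&\le C_3\exp\big(s\delta^2(i^2-l^2)\big).\label{M2}
\end{align}
In their proof, $c$ and $C$ depend on neither $\delta$ nor $\Gamma$. The variable $X(\theta)=\log L_k(\theta)+m_kK(\theta)$ is a sum of $m_k$ centered i.i.d.\ terms bounded by $\|\theta\|(M+\E M)$. Since $\sqrt m\|\theta\|\le Ci\delta$, the exponential moment in Assumption 1 gives
\begin{equation}\label{expmom}
\E\exp\big(c|X(\theta)|/(i\delta)\big)\le C\qquad\text{for all }\theta\in D(i\Delta).
\end{equation}
Note that $si\delta\le\delta^2$. For $l\ge2$,
\[
\log\frac{t_{k,l-1}}{L_k(\theta)}\le\frac1N+X(\theta_{l-1}^+)-X(\theta)+\delta^2(i^2-l^2)+2i\delta^2 .
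\]
For $l=1$ the same holds with $N^{1/4}$ in place of $X(\theta_{l-1}^+)$, and $sN^{1/4}\to0$. For small $\delta$, \eqref{M2} follows from \eqref{expmom} and the Cauchy--Schwarz inequality.

For \eqref{M1}, write $\theta^\pm=\theta^\pm_{i-1}$ and $X^\pm=X(\theta^\pm)$. Since $K(\theta^+)=K(\theta^-)=(i-1)^2\Delta^2$,
\[
\log\frac{t_{k,i-1}}{L_k(\theta)}\le\frac1N+V,\qquad V=2i\delta^2+\min(X^+,X^-)-X(\theta).
\]
We have $\E V=2i\delta^2-\frac12\E|X^+-X^-|$. The difference $X^+-X^-$ is a sum of $m_k\ge cm$ centered i.i.d.\ terms
\[
\ell_{\theta^+}-\ell_{\theta^-}=\pm\|\theta^+-\theta^-\|\big(\partial_1\ell_0+O(w_0M)\big).
\]
For small $w_0$, these terms have variance at least $c\|\theta^+-\theta^-\|^2$ and fourth moment at most $C\|\theta^+-\theta^-\|^4$. The Paley--Zygmund inequality gives $\E|X^+-X^-|\ge c\sqrt m\|\theta^+-\theta^-\|\ge ci\delta$. Hence $\E V\le-ci\delta$ for small $\delta$. By \eqref{expmom},
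\[
\E e^{sV}\le1+s\E V+\tfrac12s^2\E\big[V^2e^{s|V|}\big]\le1-csi\delta+C(si\delta)^2\le1-\tfrac12csi\delta
\]
for small $\delta$. We now fix $\delta$. The remaining factor $e^{3s/N}$ is absorbed for large $N$, and \eqref{M1} follows.

\emph{Step 3: a linear system.} Put $\gamma=\min(\gamma_0/2,c_3/4)$. For $2\le i\le H$, partition $D(i\Delta)\setminus D((i-1)\Delta)$ into at most $N^C$ tiny cells, and choose a point in each. These points, together with $\theta_i^\pm$, are the \emph{nodes of level $i$}. For a node $\theta$ of level $i$, set $y_N(\theta)=1$ and, for $k\in(N,2N]$,
\begin{equation}\label{lin}
y_k(\theta)=\frac{e^{2/N}}{L_k(\theta)}\Big(t_{k,i-1}\,y_{k-1}(\theta)+\sum_{l=1}^{i-1}t_{k,l-1}\,\bar y_{k-1}(l)\Big).
\end{equation}
Here $\bar y_k(1)=e^{-2\gamma(k-N)}$, and $\bar y_k(l)=y_k(\theta_l^+)+y_k(\theta_l^-)$ for $l\ge2$. The system depends only on the batches in $(N,2N]$, and the coefficients at time $k$ are independent of the values at time $k-1$.

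Let $C_4=\max(1,4C_3/c_3)$, $b_1=1$ and $b_i=\frac{C_4}{si}\sum_{l<i}b_l\ge1$. We claim that every node of level $i$ satisfies
\begin{equation}\label{frac}
\E[y_k(\theta)^s]\le b_i\exp\big(s\delta^2i^2-2\gamma s(k-N)\big).
\end{equation}
This is clear for $k=N$. For the induction step, apply $(x+x')^s\le x^s+x'^s$ to \eqref{lin}, and use independence, \eqref{M1} and \eqref{M2}. It then suffices to observe that
\[
(1-c_3si)b_i+2C_3\sum_{l<i}b_l\le(1-c_3si/2)b_i\le e^{-2\gamma s}b_i .
\]
Since $\log(1+x)\le\sqrt x$ and $H\le1/s$,
\[
b_i\le\sum_{l\le H}b_l=\prod_{l=2}^H\Big(1+\frac{C_4}{sl}\Big)\le\exp\big(2\sqrt{C_4H/s}\big)\le\exp\big(2\sqrt{C_4}/s\big).
\]
Also $s\delta^2i^2\le1/s$. With $C_5=2\sqrt{C_4}+1$, Markov's inequality and \eqref{frac} give
\[
\Prob\big(y_k(\theta)>e^{\gamma N/4-2\gamma(k-N)}\big)\le\exp\big\{\sqrt N(C_5/\Gamma-\gamma\Gamma/4)\big\}\le e^{-\sqrt N}
\]
if $\Gamma$ is large. There are polynomially many nodes and times. By the Borel--Cantelli lemma, almost surely, for all large $N$,
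\begin{equation}\label{ybound}
y_k(\theta)\le e^{\gamma N/4-2\gamma(k-N)}\qquad\text{for all nodes $\theta$ and all }k\in[N,2N].
\end{equation}
By \eqref{quad}, $t_{k,l}\ge\exp(-CN/\Gamma^2-CN^{2\tau})$ for $l\le H$. We fix $\Gamma$ so large that also $t_{k,l}\ge e^{-\gamma N/4}$ for large $N$.

\emph{Step 4: comparison with the odds.} Let $N$ be large and $w\le H\Delta$. Suppose that
\begin{equation}\label{hyp}
z_N(A)\le e^{-\gamma N}/|A|\qquad\text{for all }A\subset D(w).
\end{equation}
Say that a set $A\subset D(w)$ of positive volume is \emph{attached} to a node $\theta$ of level $i$ if it lies in the cell of $\theta$, or if $\theta=\theta_i^\pm$ and $A=U_i^\pm$. In both cases $(i-1)\Delta<w$, so the sets $U_l^\pm$ with $2\le l<i$ are attached to their nodes as well. We prove by induction on $k\in[N,2N]$ that all attached pairs satisfy
\begin{equation}\label{comp}
z_k(A)\le\frac{e^{-\gamma N}}{\min(v,|A|)}\,y_k(\theta).
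\end{equation}
The case $k=N$ follows from \eqref{hyp}. Assume the bound at time $k-1$. For $1\le l<i$,
\[
q_{k-1}(\{L_k\le t_{k,l}\})\le\max_\pm z_{k-1}(U_l^\pm)\le v^{-1}e^{-\gamma N}\bar y_{k-1}(l)\le e^{-\gamma N/2}.
\]
The middle inequality is the induction hypothesis for $l\ge2$, and Proposition \ref{local} for $l=1$. The last one follows from \eqref{ybound}. Apply Lemma \ref{two}(b) with $J=i-1$ and the thresholds $t_{k,l}$. Then $S\le H\exp(N^{1/4}-\gamma N/2)\le t_{k,i-1}/N$, and so
\[
z_k(A)\le\frac{e^{2/N}}{L_k(\theta)}\Big(t_{k,i-1}z_{k-1}(A)+v^{-1}e^{-\gamma N}\sum_{l=1}^{i-1}t_{k,l-1}\bar y_{k-1}(l)\Big).
\]
Comparison with \eqref{lin} proves \eqref{comp}.

Any $A\subset D(w)$ has a subset of volume at least $N^{-C}|A|$ that lies in one cell or in $D(\Delta)$. In the first case use \eqref{comp} and \eqref{ybound}, and in the second use Proposition \ref{local}. For $k\in[N,2N]$, we obtain
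\begin{equation}\label{epoch}
z_k(A)\le\frac{N^C}{|A|}\exp\big(-\tfrac34\gamma N-2\gamma(k-N)\big)\le\frac{e^{-\gamma k/2}}{|A|}\qquad\text{for all }A\subset D(w).
\end{equation}
At $k=2N$, the first bound gives \eqref{hyp} with $2N$ in place of $N$.

\emph{Step 5: conclusion.} There is a constant $c_4>0$ such that $H\Delta\ge\min(w_0/2,c_4N^{(1-\beta)/2})$ for large $N$. Choose a random $N_0$ beyond all the thresholds above. By Proposition \ref{local}, \eqref{hyp} holds at $N_0$ for some $w=w_*$ with $0<w_*\le\min(w_0/2,c_4)$. The sequence $w_N=\min(w_*,c_4N^{(1-\beta)/2})$ is nonincreasing; it is constant if $\beta\le1$. So Step 4 applies successively with $w=w_N$ at $N=N_0,2N_0,4N_0,\dots$. Since $D(w)\supset B(cw)$ and $k/\sqrt{n_k}\asymp k^{(1-\beta)/2}$, the bound \eqref{epoch} proves part (b).
\end{proof}

\subsection{The upper bound and the corollary}\label{s:upper}

From now on $\uP_k$ is again the original sequence \eqref{rec}.

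\begin{proof}[Proof of Theorem \ref{main2}(a) and of the threshold]
Let the batch sizes be arbitrary. Let $\mu$ be the uniform probability on $\Theta$, with posteriors $\mu_k$, and put
\[
v_k=\frac{\varepsilon_0\int_\Theta\Lambda_{0,k}\,d\theta}{\prod_{j\le k}\max L_j}.
\]
We have $\lP_k\ge v_k\mu_k$. Indeed, for $k=0$ this is \eqref{floor}. Since the denominator in \eqref{T} is at most $\max L_k$, induction gives
\[
\lP_k(A)\ge\frac{\lE_{k-1}(L_k\one_A)}{\max L_k}\ge\frac{v_{k-1}\mu_{k-1}(L_k\one_A)}{\max L_k}=v_k\mu_k(A).
\]
By Lemma \ref{data}, $\log(1/v_k)\le C(k+\log n_k)$ for large $k$.

The core of $\uP_{k-1}$ is nonempty, so $\uP_{k-1}\ge\lP_{k-1}\ge v_{k-1}\mu_{k-1}$. The denominator in \eqref{T} at step $k$ is therefore at least $v_{k-1}\mu_{k-1}(L_k)=v_k\max L_k\ge v_k$. Hence $\uP_k(A)\le\uE_{k-1}(L_k\one_A)/v_k$.

Fix a large $k$, and partition $\Theta$ into at most $Cn_k^d$ cells $F$ of diameter at most $1/n_k$. Induction on $j$, using the definition of the Choquet integral, gives
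\[
\uP_j(A)\le\sum_{F:\,F\cap A\ne\emptyset}\ \prod_{i\le j}\frac{\sup_FL_i}{v_i}\qquad\text{for all }A .
\]
For $\theta\in F$, we have $\prod_{i\le k}\sup_FL_i\le\Lambda_{0,k}(\theta)\exp(\sum_{i\le k}W_i/n_k)\le C\Lambda_{0,k}(\theta)$. Moreover, $\sum_{i\le k}\log(1/v_i)\le Ck(k+\log n_k)$ for large $k$. Taking $A=B(r)^c$ and using \eqref{quad} proves part (a).

If $k=o(\sqrt{n_k})$, then $k(k+\log n_k)=o(n_k)$, and part (a) gives consistency. If $m_k\asymp k^\beta$ with $\beta\le1$, then $k/\sqrt{n_k}$ is bounded away from zero. By part (b), almost surely some annulus around $\theta_0$ has upper probability tending to one, so consistency fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{nogo}]
(i) Let $C$ bound the densities $p$ and $p'$, and define
\[
\uP^\circ_0(A)=\inf_{F\subset A}\big\{\uP_0(F)+C|A|-C|F|\big\}.
\]
Then $\max(P,P')\le\uP_0^\circ\le\uP_0$ and $\uP_0^\circ(A)\le C|A|$. This set function is monotone: if $A\subset A'$ and $F'\subset A'$, use $F'\cap A$ for $A$. It is concave: given $F\subset A$ and $F'\subset A'$, use $F\cup F'$ for $A\cup A'$ and $F\cap F'$ for $A\cap A'$. So $\uP_0^\circ$ is a concave and continuous capacity. It is an upper probability by Lemma \ref{onestep} with $L=1$, and it satisfies Assumption 2.

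Let $\uP_k^\circ$ be the recursion \eqref{rec} started from it. If $\uQ_{k-1}\ge\uP^\circ_{k-1}$, then soundness and Lemma \ref{onestep} give
\[
\uQ_k(A)\ge\max_{R\in\core(\uP^\circ_{k-1})}T_{L_k}R(A)=\uP^\circ_k(A).
\]
Hence $\uQ_k\ge\uP_k^\circ$ for all $k$, and both theorems apply to $\uP_k^\circ$.

(ii) Replacing $L_k$ by $\overline L_k$ in the upper integrals of \eqref{T}, and by $\underline L_k$ in the lower integral, can only increase the ratio. Thus $\uQ_k\ge T_{L_k}\uQ_{k-1}$. By monotonicity, $\uQ_k\ge\uP_k$ for all $k$.
\end{proof}

\end{document}
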